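# Approximate Independent Sets and Colorings in Hypergraphs with Noisy Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study independent sets and colorings in worst-case hypergraphs when every vertex carries one prediction of its label, with bias $\varepsilon$ toward a hidden solution. Our main result determines the approximation exponent of maximum independent set in this model. For edges of any bounded size, a ratio of $O(\sqrt n\log^2 n/\varepsilon)$ is attainable in polynomial time, and the exponent $1/2$ is optimal unless $\mathsf{NP}\subseteq\mathsf{BPP}$. The same method finds an independent set of linear size whenever the hidden one has linear size, and colors $k$-colorable hypergraphs with $\mathrm{poly}(k,\log n,1/\varepsilon)$ colors. Both tasks are hard without predictions. For graphs and fixed $\varepsilon$, we reduce the number of colors to $2^{O(k\log^* n)}$. Our results extend the guarantee of Braverman et al. (2024) from pairwise constraints to constraints of every fixed arity.

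## 1 INTRODUCTION

Many labeling problems come with hard constraints that forbid certain groups of items from sharing a label. Maximum independent set and coloring are the basic examples, and both resist approximation. The first is NP-hard to approximate within $n^{1-\delta}$ (Zuckerman, 2007). In hypergraphs, it is NP-hard to find an independent set of any constant density even when one contains most of the vertices (Dinur et al., 2005). It is also quasi-NP-hard to color a 2-colorable 12-uniform hypergraph with $2^{(\log n)^c}$ colors, for some $c>0$ (Khot and Saket, 2017). Known efficient algorithms use polynomially many colors, such as $\tilde O(n^{1/5})$ for 2-colorable 3-uniform hypergraphs (Krivelevich et al., 2001) and $O(n^{0.1537})$ for 3-colorable graphs (Deguchi et al., 2026).

A recent line of work asks which barriers of this kind survive when a learned model predicts each label slightly better than chance. Cohen-Addad et al. (2024) and Ghoshal et al. (2025) showed that such predictions help for Max Cut. Braverman et al. (2024) obtained an $O(\sqrt{\Delta\log n}/\varepsilon)$-approximation for independent set in graphs of maximum degree $\Delta$. Aamand et al. (2025) treated covering problems in a stronger model, where every edge supplies its own predictions.

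Much less is known for higher arity with one prediction per vertex. Ghoshal et al. handle nearly satisfiable, high-degree instances of Max 3-Lin, but prove conditional hardness for Max 4-Lin. To our knowledge, it was unknown whether such predictions help at all for independent sets or colorings of general hypergraphs.

**Problem and Challenges** We are given a hypergraph with edges of size at most $r$, and noisy predictions of a hidden independent set $I$ or a hidden proper coloring. We must return a solution that respects every edge. Two difficulties separate this problem from the case of graphs.

First, neighborhood tests lose their force. In a graph, a vertex with neighbors in $I$ is outside $I$. Now take a 4-uniform hypergraph in which every edge has exactly two vertices in $I$. No vertex completes an edge whose other vertices lie in $I$, so the analogous test excludes nothing.

Second, the signal is faint. If $I$ has density $\alpha$, the relevant statistics are polynomials in the predictions with means as small as $\alpha^{r-1}$. Overlapping edges can make their variance large. A direct variance bound loses a factor $\alpha^{O(r)}$, which would make the approximation exponent deteriorate with $r$.

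**Contributions** We show that predictions give the same approximation exponent for every fixed $r$.

First, we find an independent set of size $\Omega_r(\varepsilon^2\alpha^2n/\log^4(2/\alpha))$ (Theorem 2). This yields an $\tilde O(\sqrt n/\varepsilon)$-approximation, and we prove that its exponent is optimal (Theorem 3). It also yields an $(r-\Omega_r(\varepsilon^2))$-approximation for hitting set. Without predictions, the factor $r$ is optimal under the Unique Games Conjecture (Khot and Regev, 2008).

Second, we color $k$-colorable hypergraphs with $O_r(\varepsilon^{-2}k^4\log^2k\,\log^6n)$ colors (Theorem 4). This is far below the hardness threshold of Khot and Saket.

Finally, for graphs we use a separate argument to get a number of colors that grows more slowly than any fixed iterate of the logarithm, for fixed $k$ and $\varepsilon$ (Theorem 1).

## 2 PRELIMINARIES

A hypergraph $H=(V,E)$ on $n\ge2$ vertices has *rank* $r$ if all its edges have between $2$ and $r$ vertices. A set is *independent* if it contains no edge. A coloring is *proper* if each color class is independent.

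We treat $r$ as fixed, and $O_r,\Omega_r$ hide factors that depend only on $r$. Logarithms are natural, and $\log^*n$ is the number of times the logarithm must be applied to $n$ to reach a value at most $1$. Running times are polynomial in the input size, $k$ and $1/\varepsilon$. Our algorithms always return feasible solutions, and only the quality is random.

**Prediction Model** Let $Y\in[k]^V$ be a hidden labeling, with $k\ge2$. *Predictions of bias* $\varepsilon\in(0,1]$ are independent variables $Z_v$ with
$$\Pr(Z_v=a)=\varepsilon\,\mathbf 1\{Y_v=a\}+\frac{1-\varepsilon}{k}.$$
The pair $(H,Y)$ is arbitrary, the predictions are drawn once, and $\varepsilon$ is known. For coloring, $Y$ is a proper $k$-coloring. For independent set, $k=2$ and $Y$ encodes membership in an independent set $I$.

**Copies and Signals** Our algorithms work in adaptive rounds, and each round needs fresh noise. The following lemma supplies it. It is a version of the cloning device used in average-case reductions (Brennan et al., 2019).

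**Lemma 1.** *For every integer $N\ge1$, predictions of bias $\varepsilon$ can be converted efficiently into $N$ independent prediction vectors for $Y$, each of bias $\varepsilon'=\varepsilon/(kN+\varepsilon)$.*

We call these vectors *copies*. A *signal* for a set $I$ is a random vector $\xi\in\mathbb R^V$ with independent coordinates, $\mathbb E\xi_v=\mathbf 1\{v\in I\}$ and $\operatorname{Var}\xi_v\le\sigma^2$.

A copy $Z'$ gives a signal for $I=Y^{-1}(a)$, namely
$$\xi_v=\frac{\mathbf 1\{Z'_v=a\}-(1-\varepsilon')/k}{\varepsilon'},\qquad\text{with}\quad\sigma^2=\frac{8kN^2}{\varepsilon^2}.\tag{1}$$
The variance bound holds because $\Pr(Z'_v=a)\le2/k$ and $\varepsilon'\ge\varepsilon/(2kN)$.

## 3 APPROACH OVERVIEW

Both of our algorithms start by greedily selecting edges subject to degree caps. Edges that could not be selected are blocked by a cap that has been reached. The selected edges are spread out, so averages of predictions over them are accurate.

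In a graph, such an average tells a vertex one color that it cannot have. Grouping vertices by their excluded colors lowers the degree exponentially. The mistakes form small components, which we color by exhaustive search.

In a hypergraph, we do not try to certify individual vertices. If few edges can be selected, we find large independent sets directly. Otherwise, we repeatedly shrink the selected edges while keeping few of them inside $I$. This ends with many single vertices, few of which belong to $I$, and we discard them.

Section 4 treats graphs and Section 5 treats hypergraphs. The two sections can be read independently. Complete proofs appear in Sections 7 and 8.

## 4 COLORING IN GRAPHS

### 4.1 An Algorithm for Degree Reduction

Let $G$ have maximum degree at most $\Delta$, where $\Delta\ge2$. Given copies $Z^1,\dots,Z^{k+1}$ of bias $\varepsilon'$, put
$$\lambda=\frac{\varepsilon'^2}{16k^2},\qquad d=\Big\lceil\frac4\lambda\log\big((k+1)\Delta\big)\Big\rceil.$$

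**Algorithm 1: Degree Reduction**

Every vertex $v$ starts active, with an empty set $X_v$ of excluded colors. For $t=1,\dots,k+1$:

1. Among the edges $uv$ with both ends active and $X_u=X_v$, choose a maximal subgraph $M_t$ of maximum degree at most $d$.
2. Each active $v$ with fewer than $d$ neighbors in $M_t$ becomes inactive and joins the *group* indexed by $X_v$.
3. Each other active $v$ takes a most frequent value $a$ of $Z^t$ on its $M_t$-neighbors. If $a\notin X_v$, it adds $a$ to $X_v$. Otherwise it becomes inactive and joins the set $F_t$.

**Lemma 2.** *Let $G$ have at most $n$ vertices and be properly colored by $Y$. Algorithm 1 partitions its vertices into $F_1,\dots,F_{k+1}$ and at most $2^k$ groups. Each group induces a graph of maximum degree less than $d$. With probability at least $1-2n^{-2}$, every component of every $G[F_t]$ has at most $70k\log n/\lambda$ vertices.*

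**Discussion** The proof uses the shattering technique of Beck (1991) and Alon (1991). Its usual form gives components of size $\mathrm{poly}(\Delta)\log n$, which are too large for exhaustive search. We remove the dependence on $\Delta$ by using the fact that each prediction enters at most $d$ tests.

### 4.2 Upper Bound on the Number of Colors

Repeating Algorithm 1 within the groups gives the following bound.

**Theorem 1.** *Given a graph and predictions of bias $\varepsilon$ for a proper $k$-coloring, a polynomial-time algorithm finds a proper coloring that, with probability $1-O(1/n)$, uses $2^{O(k\log^*n)}\,\varepsilon^{-2}\log(2/\varepsilon)$ colors.*

## 5 INDEPENDENT SETS AND COLORING IN GENERAL HYPERGRAPHS

### 5.1 Finding Vertices to Discard

Fix an independent set $I$, a set $C\subseteq V$ of size $m\ge1$, and an integer $D\ge1$.

**Definition 1.** A *packing* assigns weights $\nu(e)\ge0$ to the nonempty subsets of $C$ so that every nonempty $f\subseteq C$ has *load*
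$$\nu[f]:=\sum_{e\supseteq f}\nu(e)\le D^{1-|f|}.$$
Its *mass* is $|\nu|=\sum_e\nu(e)$ and its *inner mass* is $\mathrm{in}(\nu)=\sum_{e\subseteq I}\nu(e)$. It is *$s$-uniform* if it is supported on sets of size $s$.

The singleton caps give $|\nu|\le m$. A packing remains a packing if we lower a weight or move it to a nonempty subset. A packing supported on edges of $H$ has inner mass zero.

#### 5.1.1 Shrinking a Packing

Let $\nu$ be $s$-uniform with $2\le s\le r$, and let $\tau\in(0,1]$. The algorithm maintains weights $\mu\le\nu$. For $1\le|f|\le s$ define
$$\phi_f(\xi)=\sum_{e\supseteq f}\mu(e)\prod_{u\in e\setminus f}\xi_u,\qquad\theta(f)=\tau^{s-|f|}\sqrt{\nu[f]\,D^{1-|f|}}.$$
The polynomial $\phi_f$ uses the current weights $\mu$. The threshold $\theta(f)$ uses the initial weights $\nu$.

**Algorithm 2: Shrink**

1. Set $\mu=\nu$.
2. For stages $j=s-1,\dots,1$:
   - Take $L$ fresh signals, with $L$ odd. For each $j$-set $f$ with $\nu[f]>0$, let $\hat\phi_f$ be the median of $\phi_f$ over these signals. *Mark* $f$ if $\hat\phi_f>2\theta(f)$.
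   - For each $e$ containing a marked $j$-set, remove its weight from $\mu$ and move it to one such set. Call the resulting $j$-uniform packing $\nu_j$.
3. Move each remaining weight $\mu(e)$ to an arbitrary $(s-1)$-subset of $e$. Call this packing $\nu_0$.
4. Return the packing of largest mass among $\nu_0,\dots,\nu_{s-1}$.

The order of the stages matters. The variance of $\phi_f$ is governed by the means of $\phi_g$ for $g\supsetneq f$, and the earlier stages have removed the sets $g$ with large means.

**Lemma 3.** *Let $\rho\in(0,1]$, $D\ge144r\sigma^2/\tau^2$, and take a suitable $L=O_r(\log(2/(\tau\rho)))$. Algorithm 2 always returns a $j$-uniform packing $\nu'$ with $1\le j<s$ and $|\nu'|\ge|\nu|/r$. If $\mathrm{in}(\nu)\le\tau^sm$, then with probability at least $1-\rho$,*
$$\mathrm{in}(\nu')\le(2^{r+1}\tau)^j\,m.$$

#### 5.1.2 From Packings to Vertex Sets

Applying Lemma 3 until only singletons remain gives the dichotomy behind our hypergraph algorithms. Put $\gamma=1/(8r^{r+1})$.

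**Lemma 4.** *Let $\eta,\rho\in(0,1]$ and $\sigma\ge1$. Given $C$ and $O_r(\log(2/(\eta\rho)))$ fresh signals for $I$, a polynomial-time procedure returns one of the following:*

*(a) $O_r(\sigma^2/\eta^2)$ disjoint independent subsets of $C$ that cover at least half of $C$;*

*(b) a set $B\subseteq C$ with $|B|\ge\gamma|C|$.*

*The case is decided before the signals are read. In case (b), $|B\cap I|\le\eta|C|$ with probability at least $1-\rho$.*

#### 5.1.3 Discussion on Hypergraph Containers

Passing to smaller edges under codegree bounds is the scheme of the container theorems of Balogh et al. (2015) and Saxton and Thomason (2015). Greedy selection under caps appears in Morris and Saxton (2016). Container algorithms ask exact membership questions about $I$, which noisy predictions cannot answer. Algorithm 2 uses only aggregate statistics, with thresholds matched to their noise level. This is why the exponent of $\eta$ in Lemma 4 does not depend on $r$.

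### 5.2 A Tight Exponent for Independent Sets

**Theorem 2 (Main Theorem).** *Let $H$ have rank $r$, and let $I$ be an independent set of size $\alpha n>0$. Given predictions of bias $\varepsilon$ for $I$, a polynomial-time algorithm finds, with probability at least $2/3$, an independent set of size*
$$\Omega_r\!\left(\frac{\varepsilon^2\alpha^2n}{\log^4(2/\alpha)}\right).$$
*The algorithm does not need to know $\alpha$.*

**Proof Sketch** Start from $C=V$ and apply Lemma 4 with $\eta$ a small multiple of a lower bound on the density of $I$ in $C$. Discarding $B$ preserves the inequality $|I\cap C|^2/|C|\ge\alpha^2n$. Case (a) therefore occurs within $O_r(\log(2/\alpha))$ steps, and its largest set has the stated size.

**Corollary 1.** *Given predictions for a maximum independent set, the following approximation ratios are attainable in polynomial time with probability at least $2/3$:*

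1. *$O_r(\sqrt n\log^2n/\varepsilon)$ for independent set in hypergraphs of rank $r$;*
2. *$O_r(\Delta^{1/(2r-2)}\log^2(2\Delta)/\varepsilon)$ for independent set in $r$-uniform hypergraphs with at most $\Delta n$ edges, where $\Delta\ge1$;*
3. *$r-\Omega_r(\varepsilon^2)$ for minimum hitting set in hypergraphs of rank $r$.*

For $r=2$, the second bound has the $\sqrt\Delta/\varepsilon$ dependence of Braverman et al. (2024), with average degree in place of maximum degree and no dependence on $n$. The exponent in the first bound cannot be improved.

**Theorem 3.** *Fix $r\ge2$, $\varepsilon\in(0,1)$ and $\delta\in(0,1/2)$. Suppose that a polynomial-time algorithm, on every $r$-uniform hypergraph and with predictions for any of its maximum independent sets, returns an $n^{1/2-\delta}$-approximation with probability at least $2/3$. Then $\mathsf{NP}\subseteq\mathsf{BPP}$.*

### 5.3 A Polylogarithmic Bound for Coloring

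**Theorem 4.** *Given a hypergraph of rank $r$ and predictions of bias $\varepsilon$ for a proper $k$-coloring, a polynomial-time algorithm finds a proper coloring that, with probability at least $1-1/n$, uses $O_r(\varepsilon^{-2}k^4\log^2k\,\log^6n)$ colors.*

## 6 CONCLUSION

One noisy prediction per vertex lowers the approximation exponent of maximum independent set from $1$ to exactly $1/2$, for every fixed edge size. It also reduces the number of colors needed by efficient algorithms to polylogarithmic in hypergraphs and nearly constant in graphs.

We have no matching lower bounds for coloring, and we do not know whether constantly many colors suffice for fixed $k$ and $\varepsilon$. Our proofs also use independent noise with a common bias. Extending them to correlated predictions remains open.

## 7 ANALYSIS FOR COPIES AND GRAPHS

### 7.1 Proof of Lemma 1

Let $P_y$ be the law on $[k]^N$ of $N$ independent predictions of bias $\varepsilon'$ for the label $y$, and let $\bar P=\frac1k\sum_yP_y$. In one coordinate, the ratio of the largest to the smallest probability is $1+k\varepsilon'/(1-\varepsilon')=1+\varepsilon/N$. Hence, pointwise,
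$$P_z\ge(1+\varepsilon/N)^{-N}\bar P\ge(1-\varepsilon)\bar P.$$
So $R_z=(P_z-(1-\varepsilon)\bar P)/\varepsilon$ is a probability distribution, and the average of the $R_z$ is $\bar P$.

Independently for each $v$, draw a sample from $R_{Z_v}$. If $Y_v=y$, this sample has law $\varepsilon R_y+(1-\varepsilon)\bar P=P_y$. The marginals of $R_z$ on initial segments are given by the same formula, so the sample can be drawn one coordinate at a time. ∎

### 7.2 Proof of Lemma 2

We use the following case of an inequality of Finner (1992). If $h_1,h_2,\dots$ are finitely many nonnegative functions of independent variables, and each variable enters at most $d$ of them, then $\mathbb E\prod_ih_i\le\prod_i(\mathbb Eh_i^d)^{1/d}$.

*Groups.* A vertex active at the start of round $t$ has $|X_v|=t-1$, so no vertex remains active after round $k+1$. All members of a group join it in the same round $t$. By maximality, every edge between two of them belongs to $M_t$. This proves the degree bound.

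*Wrong tests.* Call the test of $v$ in round $t$ *wrong* if fewer than $d/(2k)$ of its $M_t$-neighbors have the returned color under $Y$. Let $W$ be the set of vertices with a wrong test in some round.

Condition on the earlier rounds. Some color $a^*$ is held by at least $d/k$ of these neighbors. For a color $a$ held by fewer than $d/(2k)$, the sum of $\mathbf 1\{Z^t_u=a^*\}-\mathbf 1\{Z^t_u=a\}$ over the neighbors has mean at least $\varepsilon'd/(2k)$. By Hoeffding's inequality, the test is wrong with probability at most $p:=ke^{-2\lambda d}$. The choice of $d$ gives
$$(k+1)p\le\Delta^{-8},\qquad(k+1)e^{\lambda d}p\le\Delta^{-4}.$$

Vertices at distance at least $3$ in $G$ read disjoint sets of predictions. Suppose a fixed set $S$ has all pairwise distances at least $3$. Summing over the rounds in which its tests are wrong, and conditioning round by round, gives
$$\Pr(S\subseteq W)\le\Delta^{-8|S|}.\tag2$$
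For an arbitrary fixed set $S$, Finner's inequality applied in each round gives
$$\mathbb Ee^{\lambda|S\cap W|}\le(1+e^{\lambda d}p)^{(k+1)|S|/d}\le\exp(|S|\Delta^{-4}).\tag3$$

*Clusters.* Link two vertices of $W$ if their distance is at most $3$, and call the resulting components *clusters*. A *skeleton* is a nonempty set with pairwise distances at least $3$ that is connected by links of length at most $5$.

A vertex has at most $\Delta^5$ other vertices within distance $5$. Counting rooted ordered trees, there are at most $n(4\Delta^5)^{\ell-1}\le n\Delta^{7\ell}$ skeletons of size $\ell$. Let $\ell_0=\lceil3\log n/\log\Delta\rceil$. By (2), with probability at least $1-n^{-2}$ no skeleton of size $\ell_0$ lies in $W$.

Grow a skeleton inside a cluster one vertex at a time. If some cluster vertex is at distance at least $3$ from the current skeleton, follow links from the skeleton toward it. The first such vertex encountered is within distance $5$ of the skeleton, so we can add it. Thus, on the preceding event, every cluster lies within distance $2$ of a skeleton of size $\ell<\ell_0$.

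These sizes satisfy $\Delta^\ell<n^3$, so there are at most $2n^{22}\le n^{23}$ such skeletons. The set $S$ of vertices within distance $2$ of one has $|S|\le\ell\Delta^3$. The right side of (3) is then at most $e^{\ell/2}\le\Delta^\ell<n^3$. Markov's inequality gives
$$\Pr\big(|S\cap W|\ge28\log n/\lambda\big)\le n^{-25}.$$
By a union bound, with probability at least $1-2n^{-2}$ every cluster has at most $28\log n/\lambda$ vertices.

*Components.* Let $v\in F_t\setminus W$, and let $a\in X_v$ be the color it returned. At least $d/(2k)$ of its $M_t$-neighbors $u$ have $Y_u=a$. Each of them excluded its own color in an earlier round. Since $Y$ is proper, that test was wrong, so $u\in W$. Call these neighbors the *witnesses* of $v$. A vertex in $F_t\cap W$ is its own witness.

Witnesses of equal or adjacent vertices are within distance $3$. Hence all witnesses of a component $K$ of $G[F_t]$ lie in one cluster $K'$. Counting edges of $M_t$ gives $|K\setminus W|\,d/(2k)\le d\,|K'|$. Therefore $|K|\le(2k+1)|K'|\le70k\log n/\lambda$. ∎

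### 7.3 Proof of Theorem 1

Let $J=\log^*n$ and create $(k+1)J$ copies. Put $G_0=G$ and $\Delta_0=n$. In phase $j=1,\dots,J$, run Algorithm 1 on $G_{j-1}$ with degree bound $\Delta_{j-1}$ and fresh copies. Let $G_j$ be the disjoint union of the subgraphs of $G_{j-1}$ induced by the groups. Let $\Delta_j$ be the value of $d$ in this phase. The conclusion of Lemma 2 holds in all phases with probability at least $1-2J/n^2$.

Put $A=4/\lambda=O(k^6J^2/\varepsilon^2)$, and note that $A\ge\max(256,k+1)$. If $\Delta_{j-1}\le A^2u$ with $u\ge1$, then
$$\Delta_j\le3A\log A+A\log u+1\le4A\log A\cdot\max(1,\log u)\le A^2\max(1,\log u).$$
Starting from $u=n$, we obtain $\Delta_J\le4A\log A$. Color $G_J$ greedily with $\Delta_J+1$ colors.

For each phase $j$ and round $t$, split every component of $G_{j-1}[F_t]$ into as few numbered pieces of at most $\lceil\log n\rceil$ vertices as possible. By Lemma 2, there are at most $\lceil70k/\lambda\rceil$ pieces per component. Each piece is $k$-colorable. Dynamic programming over subsets finds such a coloring in time $3^{\lceil\log n\rceil}\mathrm{poly}(n,k)$, which is polynomial. Label each of these vertices by $j$, $t$, its piece number and its color within the piece.

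Finally, append to each vertex's label the sequence of groups it joined. Suppose two adjacent vertices of $G$ have the same sequence. Then their edge survives until they leave the process, or it belongs to $G_J$. In both cases their labels differ. The number of colors is at most
$$2^{kJ}\Big(\Delta_J+1+J(k+1)k\lceil70k/\lambda\rceil\Big)=2^{O(k\log^*n)}\varepsilon^{-2}\log(2/\varepsilon).\qquad∎$$

## 8 ANALYSIS FOR GENERAL HYPERGRAPHS

### 8.1 Proof of Lemma 3

The $s$ candidates are packings and their masses sum to $|\nu|$. This proves the first claim.

Let $x$ be the indicator vector of $I$. Call a tested set $f$ *wrong* if $|\hat\phi_f-\phi_f(x)|>\theta(f)$ at the stage when it is tested. Let $W_j$ be the sum of $\nu[f]$ over the wrong $j$-sets, and put $W=\sum_jW_j$.

Once a set $g$ has been processed and is not wrong,
$$\phi_g(x)\le3\theta(g)\tag4$$
holds for the rest of the algorithm. Indeed, if $g$ was marked, all weights on its supersets have been removed. If it was not marked, (4) held when it was tested, and weights only decrease. Inequality (4) is trivial when $\nu[g]=0$. It also holds when $|g|=s$, because $\mu(g)\le\nu[g]\le\theta(g)$.

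*Variance.* Condition on the stages before stage $j$, and fix a $j$-set $f$ with $\nu[f]>0$. Expanding around $x$ gives
$$\phi_f(\xi)=\sum_{g\supseteq f}\phi_g(x)\prod_{u\in g\setminus f}(\xi_u-x_u),$$
where $g$ ranges over sets of size at most $s$. The products are orthogonal. Hence $\mathbb E\phi_f(\xi)=\phi_f(x)$ and
$$\operatorname{Var}\phi_f(\xi)\le\sum_{g\supsetneq f}\sigma^{2|g\setminus f|}\phi_g(x)^2.\tag5$$

The loads of the $(j+i)$-sets containing $f$ sum to $\binom{s-j}{i}\nu[f]$. By (4), the sets $g$ that are not wrong contribute at most
$$9\sum_{i=1}^{s-j}\binom{s-j}{i}\sigma^{2i}\tau^{2(s-j-i)}D^{1-j-i}\nu[f]=9\theta(f)^2\left[\Big(1+\frac{\sigma^2}{D\tau^2}\Big)^{s-j}-1\right]\le\frac{\theta(f)^2}{8}$$
to (5). The last step uses $e^{1/144}-1\le1/72$.

A wrong $g$ satisfies $\phi_g(x)^2\le\nu[g]^2\le\nu[g]D^{1-|g|}$. Since $\sigma^2\le D$, it contributes at most $D^{1-j}\nu[g]$. Call $f$ *risky* if
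$$\sum_{g\supsetneq f,\ g\text{ wrong}}\nu[g]>\frac{\tau^{2r}\nu[f]}8.$$
This property is determined before stage $j$.

If $f$ is not risky, the wrong sets also contribute at most $\theta(f)^2/8$. By Chebyshev's inequality, one signal then errs by more than $\theta(f)$ with probability at most $1/4$. By Hoeffding's inequality, the median is wrong with probability at most $e^{-L/8}$.

*Total load of wrong sets.* The loads of all $j$-sets sum to at most $2^rm$. Each wrong $g$ has at most $2^r$ subsets, so the loads of the risky $j$-sets sum to at most $b\sum_{i>j}W_i$, where $b=2^{r+3}\tau^{-2r}$. Thus
$$\mathbb EW_j\le2^rme^{-L/8}+b\sum_{i>j}\mathbb EW_i.$$
Solving this recurrence gives $\mathbb EW\le2^r(2b)^rme^{-L/8}$. This is at most $\rho\tau^rm$ for a suitable $L=O_r(\log(2/(\tau\rho)))$. By Markov's inequality, $W\le\tau^rm$ with probability at least $1-\rho$. Assume this event.

*Inner masses.* Let $1\le j<s$. A marked $j$-set $f$ that is not wrong satisfies, when it is tested,
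$$\phi_f(x)\ge\theta(f)\ge\tau^{s-j}\nu[f],$$
where the second inequality uses $\nu[f]\le D^{1-j}$. If $f\subseteq I$, then $\phi_f(x)$ counts only sets $e\subseteq I$. The sum of $\phi_f(x)$ over all $j$-sets $f\subseteq I$ is therefore at most $2^r\,\mathrm{in}(\nu)$. As $\nu_j(f)\le\nu[f]$,
$$\mathrm{in}(\nu_j)\le\tau^{j-s}2^r\,\mathrm{in}(\nu)+W\le(2^r+1)\tau^jm.$$

For the $(s-1)$-uniform candidate $\nu_0$, use the final weights $\mu$. By (4) and $\theta(\{v\})\le\tau^{s-1}$,
$$\mathrm{in}(\nu_0)\le\sum_{v\in C}\phi_{\{v\}}(x)\le3\tau^{s-1}m+W\le4\tau^{s-1}m.$$
So every candidate satisfies the claimed bound. ∎

### 8.2 Proof of Lemma 4

Put $K=2^{r+1}$, $\tau_0=\gamma\eta/K^r$ and $D=\lceil144r\sigma^2/\tau_0^2\rceil$. Go through the edges of $H$ inside $C$, raising the weight of each as far as the caps allow. Call a set *tight* if its load in the resulting packing $\nu$ equals its cap. Every edge inside $C$ contains a tight set.

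*Case (a): $|\nu|\le m/(4r)$.* The singleton loads sum to at most $m/4$, so at most $m/4$ singletons are tight. The loads of the $(i+1)$-sets containing a given vertex sum to at most $\binom{r-1}i$. Hence at most $\binom{r-1}iD^i$ of these sets are tight.

Color $C$ uniformly at random with $8rD$ colors. The expected sum of the sizes of the monochromatic tight sets with at least two vertices is at most
$$m\sum_{i=1}^{r-1}\binom{r-1}i(8r)^{-i}\le m(e^{1/8}-1)\le m/4.$$
The method of conditional expectations finds a coloring that meets this bound. Remove the vertices of these sets and the tight singletons. At least $m/2$ vertices remain. No remaining color class contains a tight set, so each class is independent. Their number is at most $8rD=O_r(\sigma^2/\eta^2)$.

*Case (b): $|\nu|>m/(4r)$.* For some $s$, the $s$-uniform part of $\nu$ has mass at least $m/(4r^2)$. Its inner mass is zero. Apply Algorithm 2 repeatedly until the packing is 1-uniform, using $\tau=\tau_0,K\tau_0,K^2\tau_0,\dots$ and failure probability $\rho/r$ each time. There are at most $r-1$ applications, so all values of $\tau$ lie in $[\tau_0,1]$.

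We obtain vertex weights $w_v\in[0,1]$ with
$$\sum_{v\in C}w_v\ge\frac{m}{4r^{r+1}}=2\gamma m.$$
By induction using Lemma 3, with probability at least $1-\rho$ we also have $\sum_{v\in I\cap C}w_v\le K^r\tau_0m=\gamma\eta m$.

Return $B=\{v\in C:w_v\ge\gamma\}$. The first inequality gives $|B|\ge\gamma m$, and the second gives $|B\cap I|\le\eta m$. ∎

### 8.3 Proof of Theorem 2

Run the procedure below for each $\bar\alpha=2^{-i}\in[1/(2n),1]$ and return the largest output. It suffices to analyze the run with $\alpha/2<\bar\alpha\le\alpha$.

Let $T=\lfloor2\log(1/\bar\alpha)/\gamma\rfloor+1$ and start with $C=V$. In each of at most $T$ steps, put $a=\bar\alpha\sqrt{n/|C|}$ and apply Lemma 4 with $\eta=\gamma a/2$ and $\rho=1/(3T)$. In case (a), return the largest set. In case (b), replace $C$ by $C\setminus B$. If $C$ becomes empty, $a$ exceeds $1$, or the steps run out, return a single vertex.

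With probability at least $2/3$, every application of case (b) satisfies $|B\cap I|\le\eta|C|$. On this event we claim that, throughout,
$$|I\cap C|\ge\bar\alpha\sqrt{n|C|}>0.\tag6$$
This holds initially. If it holds before a deletion, then $1-\gamma/2\ge\sqrt{1-\gamma}$ and $|C\setminus B|\le(1-\gamma)|C|$ give
$$|I\cap(C\setminus B)|\ge(1-\gamma/2)\,\bar\alpha\sqrt{n|C|}\ge\bar\alpha\sqrt{n|C\setminus B|}.$$
The middle term is positive, so $C\setminus B$ is nonempty. This proves (6).

Inequality (6) implies $a\le1$ and $|C|\ge\bar\alpha^2n$. Since $(1-\gamma)^T<\bar\alpha^2$, case (a) occurs within $T$ steps. Its largest set has size
$$\Omega_r(|C|\eta^2/\sigma^2)=\Omega_r(\bar\alpha^2n/\sigma^2).$$
We always have $\eta\ge\gamma\bar\alpha/2$, so $N=O_r(\log^2(2/\bar\alpha))$ signals suffice in total. Substituting $\sigma^2=16N^2/\varepsilon^2$ from (1) completes the proof. ∎

### 8.4 Proof of Corollary 1

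Theorem 2 has ratio $O_r(\log^4(2/\alpha)/(\varepsilon^2\alpha))$.

*Part 1.* A single vertex has ratio $\alpha n$. The smaller of the two ratios is at most their geometric mean, and $\alpha\ge1/n$.

*Part 2.* Keep each vertex with probability $q=(2\Delta)^{-1/(r-1)}$, then delete one vertex from each surviving edge. This leaves at least $qn/2$ vertices in expectation, and conditional expectations make the bound deterministic. The ratio is $O(\alpha\Delta^{1/(r-1)})$, which is constant if $\alpha\le1/\Delta$. Otherwise $\log(2/\alpha)\le\log(2\Delta)$, and we again take the geometric mean.

*Part 3.* Let $\mathrm{OPT}=n-|I|$, and let $z$ be an optimal fractional hitting set, so that $\sum_vz_v\le\mathrm{OPT}$. Choose $\kappa=\Omega_r(\varepsilon^2)$, with $\kappa\le1/2$, such that Theorem 2 finds a $\kappa$ fraction of the vertices whenever the hidden set has density at least $1/4$. Put $\beta=\kappa/(2r^2)$ and
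$$A=\{v:z_v\ge\tfrac1r+\beta\},\qquad M=\{v:\tfrac1r-r\beta\le z_v<\tfrac1r+\beta\}.$$
Every edge has $z$-weight at least $1$, so an edge that misses $A$ lies inside $M$. Run Theorem 2 on $H[M]$ to get an independent set $I'$. Return the smaller of the hitting sets $S_1=A\cup(M\setminus I')$ and $S_2=\{v:z_v\ge1/r\}$.

If $|M|\ge\frac43\mathrm{OPT}$, then $|I\cap M|\ge|M|/4$. With probability at least $2/3$,
$$|S_1|\le\frac{r}{1+r\beta}\sum_{v\in A}z_v+\frac{r(1-\kappa)}{1-\kappa/2}\sum_{v\in M}z_v.$$
Otherwise, the inequality $\mathrm{OPT}\ge(\frac1r+\beta)|S_2|-\beta|M|$ gives
$$|S_2|\le\frac{r(1+4\beta/3)}{1+r\beta}\,\mathrm{OPT}.$$
Since $r\ge2$, both bounds are at most $(r-\Omega_r(\varepsilon^2))\,\mathrm{OPT}$. ∎

### 8.5 Proof of Theorem 3

Zuckerman (2007) proved that, for every $\delta>0$, approximating maximum independent set in $m$-vertex graphs within $m^{1-\delta}$ is NP-hard. Let $G$ be an $m$-vertex graph with a maximum independent set $I_G$. By exhaustive search over sets of size at most $r$, we may assume $|I_G|\ge r$.

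Put $\kappa=4\varepsilon^2/(1-\varepsilon^2)$ and $M=\lceil10\kappa m\rceil$. Replace each vertex of $G$ by a clique of size $M$, and each edge by a complete bipartite graph. Call the result $G'$. It has $n=mM=O(m^2)$ vertices.

Let $H$ consist of all $r$-sets that contain an edge of $G'$. A set of at least $r$ vertices is independent in $H$ exactly when it is independent in $G'$. It then projects to an independent set of $G$ of the same size.

Choose one uniformly random vertex from the clique of each member of $I_G$. The chosen vertices form a maximum independent set of $H$. Let $P$ be the law of its predictions, averaged over this choice. Let $P_0$ be the law of the predictions for the empty set, which we can sample without knowing $I_G$.

Under $P_0$, the likelihood ratio of a member's prediction to a nonmember's has mean $1$ and variance $\kappa$. The ratio $dP/dP_0$ is a product, over the cliques of $I_G$, of averages of $M$ independent such ratios. Therefore
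$$\chi^2(P\,\|\,P_0)=(1+\kappa/M)^{|I_G|}-1\le e^{1/10}-1.$$
The total variation distance is thus at most $\frac12\sqrt{e^{1/10}-1}<1/6$.

The assumed algorithm succeeds with probability at least $2/3$ under $P$, and hence with probability at least $1/2$ under $P_0$. Project its output to $G$, or return one vertex if the output has fewer than $r$ vertices. This approximates $|I_G|$ within $rn^{1/2-\delta}=O(m^{1-2\delta})$ without using predictions. Repetition amplifies the success probability, so $\mathsf{NP}\subseteq\mathsf{BPP}$. ∎

### 8.6 Proof of Theorem 4

The algorithm makes $\lceil2\log_2n\rceil$ passes. Let $U$ be the set of uncolored vertices at the start of a pass.

For each $a\in[k]$, start with $C=U$ and repeatedly apply Lemma 4 to $I=Y^{-1}(a)$, with $\eta=\rho=\gamma/(4k)$. In case (a), record the independent sets and remove them from $C$. In case (b), discard $B$ from $C$. Stop when $C$ is empty. At the end of the pass, give each recorded set a new color, and let each covered vertex take the color of one set containing it. Vertices left after the last pass receive distinct new colors. The resulting coloring is always proper.

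Every step shrinks $C$ to at most $1-\gamma$ times its size. The run for one label therefore has $O_r(\log n)$ steps, and the sizes of $C$ in these steps sum to at most $|U|/\gamma$.

We assign separate copies to each pass and each step number. The $k$ runs within a pass may share these copies, since none reads the output of another. In total, $N=O_r(\log^2n\,\log k)$ copies suffice.

Conditional on its past, a step of the run for $a$ discards at most $(\eta+\rho)|C|$ vertices of $Y^{-1}(a)$ in expectation. The whole run thus discards at most $|U|/(2k)$ of them in expectation. A vertex $v$ stays uncolored only if it is discarded in the run for $Y_v$. Summing over $a$, each pass at least halves the expected number of uncolored vertices. By Markov's inequality, none remain after the last pass with probability at least $1-1/n$.

There are $O_r(k\log^2n)$ steps in all, and each uses $O_r(k^2\sigma^2)$ colors. By (1), the total number of colors is
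$$O_r\big(k^3\log^2n\cdot kN^2/\varepsilon^2\big)=O_r\big(\varepsilon^{-2}k^4\log^2k\,\log^6n\big).\qquad∎$$
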